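# On the Minimization of the ℓ₂-norms of the SOR and MSOR Operators: Two Short Proofs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hadjidimos and Neumann determined the relaxation parameters which minimize the ℓ₂-norm of the SOR operator, and the virtual ℓ₂-norm of the MSOR operator, for a real symmetric positive definite 2 × 2 block matrix with identity diagonal blocks. We give short proofs of both theorems. For the SOR operator, a change of variable turns their quartic into a quadratic and yields the optimal parameter in square roots. For the MSOR operator, a single test vector determines the minimum and shows that the optimal pair is unique, without any differentiation. The MSOR minimum is also that of the ordinary ℓ₂-norm exactly when the Jacobi spectral radius is at most $1/\sqrt3$ or the upper right block has a nontrivial kernel.

**Subject Classification:** AMS(MOS): 65F10

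**Keywords:** iterative methods, SOR, MSOR, spectral norm, optimal relaxation parameters

## 1 Introduction and Preliminaries

Golub and de Pillis [1] asked which relaxation parameters minimize the ℓ₂-norm of the $k$-th power of the SOR and MSOR operators. For $k=1$ the question was answered by Hadjidimos and Neumann [2, Theorems 2.4 and 3.3] (see also [3]), who completed earlier work of Young [7]. Their SOR proof rests on a sign analysis in several cases, and their MSOR proof on the factorization of a resultant of degree eleven. Our purpose is to prove both theorems without these computations.

Related problems were later studied by Yin and Yuan [6] and by Milléo, Yin and Yuan [5]. Hadjidimos and Stratis [4] treated Jacobi matrices having both real and imaginary eigenvalues. We have not been able to consult the full texts of [3]–[6], so our comparisons refer to [2].

We keep the setting of [2]. Let

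$$
A=\begin{bmatrix} I_p&-M\\ -M^T&I_q\end{bmatrix}=:I-B,\qquad M\in\mathbb R^{p,q}, \tag{1.1}
$$

be positive definite. Put $s:=\rho(B)=\|M\|_2<1$ and $t:=s^2$. The MSOR operator is

$$
\mathcal L_{\omega_1,\omega_2}=\begin{bmatrix}(1-\omega_1)I_p&\omega_1M\\ \omega_2(1-\omega_1)M^T&(1-\omega_2)I_q+\omega_1\omega_2M^TM\end{bmatrix}, \tag{1.2}
$$

and the SOR operator is $\mathcal L_\omega:=\mathcal L_{\omega,\omega}$.

We recall the reduction of [1]. Let $M=U\Sigma V^T$ be a singular value decomposition, with singular values $s=s_1\ge\dots\ge s_{\min\{p,q\}}\ge0$. Conjugation by $\operatorname{diag}(U,V)$ replaces $M$ by $\Sigma$ in (1.2). On pairing the coordinates $i$ and $p+i$, we see that $\mathcal L_{\omega_1,\omega_2}$ is orthogonally similar to the direct sum of the blocks $\Delta(s_i)$, where

$$
\Delta(x):=\begin{bmatrix}1-\omega_1&\omega_1x\\ \omega_2(1-\omega_1)x&1-\omega_2+\omega_1\omega_2x^2\end{bmatrix}, \tag{1.3}
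$$

together with $(1-\omega_1)I_{p-q}$ if $p>q$, or $(1-\omega_2)I_{q-p}$ if $q>p$. Using the word "virtual" as in [7] and [2], we call

$$
\delta=\delta(\omega_1,\omega_2):=\max_{0\le x\le s}\|\Delta(x)\|_2
$$

the *virtual ℓ₂-norm* of $\mathcal L_{\omega_1,\omega_2}$. The two problems solved in [2] are the following.

**Problem I:** Minimize $\|\mathcal L_\omega\|_2$ over $\omega\in(0,2)$.

**Problem II:** Minimize $\delta(\omega_1,\omega_2)$ over $\omega_1,\omega_2\in(0,2)$.

The squared singular values of $\Delta(x)$ have product $C:=(1-\omega_1)^2(1-\omega_2)^2$ and sum $T(x^2)$, where

$$
T(\tau):=(1-\omega_1)^2+\left[\omega_1^2+\omega_2^2(1-\omega_1)^2\right]\tau+(1-\omega_2+\omega_1\omega_2\tau)^2 .
$$

Hence

$$
\|\Delta(x)\|_2^2=\tfrac12\left[T(x^2)+\sqrt{T(x^2)^2-4C}\,\right]. \tag{1.4}
$$

The convexity argument in our one preliminary lemma is taken from [2, Section 3].

**Lemma 1.1** *We have*

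$$
\|\Delta(s)\|_2\le\|\mathcal L_{\omega_1,\omega_2}\|_2\le\delta=\max\{\|\Delta(s)\|_2,\ |1-\omega_2|\}. \tag{1.5}
$$

*If $\omega_1=\omega_2$, both inequalities are equalities. If $\operatorname{rank}M<q$, the second one is an equality.*

**Proof:** The inequalities follow from the block decomposition and from $\Delta(0)=\operatorname{diag}(1-\omega_1,1-\omega_2)$. Since $T$ is convex and $C$ does not depend on $x$, (1.4) is largest at $x=0$ or at $x=s$. Moreover $|1-\omega_1|\le\|\Delta(s)\|_2$, because $1-\omega_1$ is an entry of $\Delta(s)$. This gives the formula for $\delta$ and the assertion for $\omega_1=\omega_2$. Finally, if $Mz=0$ with $z\neq0$, then $(0,z^T)^T$ is an eigenvector of (1.2) with eigenvalue $1-\omega_2$. □

By (1.4) and (1.5), $\delta^2$ is precisely the function minimized in [2, (2.2) and (3.5)]. We solve Problem I in Section 2 and Problem II in Section 3. In Section 4 we compare the arguments with those of [2].

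## 2 The Minimum ℓ₂-norm of the SOR Operator

Young [7, pp. 245–247] found the values of $\omega$ for which $\|\mathcal L_\omega\|_2<1$ and tabulated the minimizer numerically. If $t=0$, then $\mathcal L_\omega=(1-\omega)I$ and the minimizer is $1$. For $t>0$ the answer is [2, Theorem 2.4], to which we add the explicit formulas (2.3).

**Theorem 2.1** *Let $A$ be as in (1.1), with $0<t<1$. Then $\|\mathcal L_\omega\|_2$ has exactly one minimizer $\hat\omega$ in $(0,2)$. It is the only zero in $(0,1)$ of*

$$
f(\omega):=(t^2+t^3)\omega^4+(1-4t^2)\omega^3+(4t^2+4t-5)\omega^2+8(1-t)\omega-4(1-t). \tag{2.1}
$$

*The cubic*

$$
g(\omega):=(t+t^2)\omega^3-3t\omega^2+(1+2t)\omega-1 \tag{2.2}
$$

*has exactly one zero $\omega^*$ in $(0,1)$, and $\hat\omega<\omega^*$. Furthermore,*

$$
\hat\omega=\frac{2}{1+\sqrt{1+\dfrac{4t^2-1+\sqrt{1+8t^2}}{2(1-t)}}},\qquad 
\|\mathcal L_{\hat\omega}\|_2^2=-\frac{(1-\hat\omega)^3}{g(\hat\omega)}. \tag{2.3}
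$$

In this section $\omega_1=\omega_2=\omega$, and we write $u:=1-\omega$ and $T:=T(t)$. By Lemma 1.1, $\|\mathcal L_\omega\|_2=\delta=\|\Delta(s)\|_2$. As $C=u^4$, the singular values of $\Delta(s)$ are $\delta\ge u^2/\delta$, and so

$$
\delta^2+\frac{u^4}{\delta^2}=T=2u^2+t\omega^2(2-\omega)^2+t^2\omega^4. \tag{2.4}
$$

The proof rests on the variable

$$
\eta:=\frac{\omega^2}{1-\omega},
$$

which has a positive derivative on $(0,1)$ and maps this interval onto $(0,\infty)$. In this variable the quartic becomes a quadratic. Indeed, (2.1) reads $f=t^2(1+t)\omega^4+(4t^2-1)\omega^2u-4(1-t)u^2$, that is,

$$
f(\omega)=u^2F(\eta),\qquad F(\eta):=t^2(1+t)\eta^2+(4t^2-1)\eta-4(1-t). \tag{2.5}
$$

**Lemma 2.2** *For $0<t<1$ and $0<\omega<1$, the derivative $d\delta/d\omega$ has the sign of $F(\eta)$.*

**Proof:** Put $y:=(1+t)\eta$ and $P:=t\eta(y+4)>0$. Since $(2-\omega)^2=\omega^2+4u$, equation (2.4) and the definition of $\eta$ give

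$$
\frac{\delta^2}{u^2}+\frac{u^2}{\delta^2}=2+P,\qquad \frac1u+u=2+\eta .
$$

Both $\delta^2/u^2$ and $1/u$ are at least $1$. Therefore

$$
\log\delta=\tfrac12\operatorname{arcosh}\left(1+\tfrac P2\right)-\operatorname{arcosh}\left(1+\tfrac\eta2\right),
$$

and, as $dP/d\eta=2t(y+2)$,

$$
\frac{d\log\delta}{d\eta}=\frac{t(y+2)}{\sqrt{P(P+4)}}-\frac1{\sqrt{\eta(\eta+4)}} .
$$

Both fractions are positive, so their difference has the sign of the difference of their squares. Multiplied by $\eta(\eta+4)(y+4)(P+4)$, the latter equals

$$
t(y+2)^2(\eta+4)-(y+4)(P+4)=4\left[t(y+2)^2-t\eta(y+3)-(y+4)\right]=4F(\eta).\qquad\square
$$

**Proof of Theorem 2.1:** Replacing $\omega\in(1,2)$ by $2-\omega$ preserves $C$ and, by the last expression in (2.4), strictly decreases $T$. By (1.4) it strictly decreases $\delta$. Thus we need only consider $\omega\in(0,1]$.

The quadratic $F$ has a positive leading coefficient and a negative constant term. It therefore has exactly one positive zero $\hat\eta$, at which it passes from negative to positive values. By Lemma 2.2 and continuity at $\omega=1$, the corresponding point $\hat\omega\in(0,1)$ is the unique minimizer of $\delta$. By (2.5) it is the only zero of $f$ in $(0,1)$. The discriminant of $F$ is $1+8t^2$, and $(2/\omega-1)^2=1+4/\eta$. This gives the first formula in (2.3).

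Next, by (2.2) and (2.4),

$$
g(\omega)=\frac14\frac{dT}{d\omega}=u\left[t\omega(2-\omega)+t^2\omega\eta-1\right].
$$

The bracket increases strictly from $-1$ to $+\infty$ on $(0,1)$, so $g$ has exactly one zero $\omega^*$ there. Differentiating the left side of (2.4) at $\hat\omega$, where $d\delta/d\omega=0$, we obtain $g(\hat\omega)=-u^3/\delta^2<0$. This proves both $\hat\omega<\omega^*$ and the second formula in (2.3). □

## 3 The Minimum ℓ₂-norm of the MSOR Operator

For $t\ge\frac13$ the optimal pair appears in Young [7, Theorem 8.4.1], with an argument which, according to [2], is incomplete. The whole range $0\le t<1$ is covered by [2, Theorem 3.3]. We prove that theorem together with the uniqueness of the optimal pair.

**Theorem 3.1** *Let $A$ be as in (1.1), with $0\le t<1$, and put*

$$
(\hat\omega_1,\hat\omega_2,\hat\delta):=
\begin{cases}
\left(\dfrac1{1+t},\ \dfrac1{1-t},\ \sqrt{\dfrac t{1+t}}\right), & 0\le t\le\frac13,\\[3mm]
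\left(\dfrac4{5+t},\ \dfrac4{3-t},\ \dfrac{1+t}{3-t}\right), & \frac13\le t<1.
\end{cases} \tag{3.1}
$$

*The minimum of $\delta$ over $\omega_1,\omega_2\in(0,2)$ is $\hat\delta$, and it is attained only at $(\hat\omega_1,\hat\omega_2)$. If $t\le\frac13$ or $\operatorname{rank}M<q$, the same holds with $\|\mathcal L_{\omega_1,\omega_2}\|_2$ in place of $\delta$.*

**Note:** The two lines of (3.1) agree at $t=\frac13$. For $t=0$ both norms equal $\max\{|1-\omega_1|,|1-\omega_2|\}$ and the theorem is clear. From now on $t>0$.

Write $\Delta:=\Delta(s)$. The key observation is that the image of $v:=(s,1)^T$ does not depend on $\omega_1$:

$$
\Delta v=\begin{bmatrix}s\\ \beta\end{bmatrix},\qquad \beta:=1-(1-t)\omega_2. \tag{3.2}
$$

Let $\hat\beta$ be the value of $\beta$ at $\hat\omega_2$. Thus $\hat\beta=0$ for $t\le\frac13$, and $\hat\beta=(3t-1)/(3-t)>0$ for $t>\frac13$. In both cases

$$
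t+\hat\beta^2=(1+t)\hat\delta^2, \tag{3.3}
$$

the second case being the identity $t(3-t)^2+(3t-1)^2=(1+t)^3$. In other words, $\|\Delta v\|_2=\hat\delta\|v\|_2$ whenever $\omega_2=\hat\omega_2$. The vector $v$ now determines the two parameters, one after the other.

**Lemma 3.2** *Suppose that $\|\Delta\|_2\le\hat\delta$. If $t>\frac13$, suppose also that $|1-\omega_2|\le\hat\delta$. Then $\omega_2=\hat\omega_2$.*

**Proof:** By (3.2) and (3.3), the inequality $\|\Delta v\|_2\le\hat\delta\|v\|_2$ says that $|\beta|\le\hat\beta$. For $t\le\frac13$ this forces $\beta=\hat\beta=0$. For $t>\frac13$ it gives $\omega_2\ge\hat\omega_2$, while the second hypothesis gives $\omega_2\le1+\hat\delta=\hat\omega_2$. □

**Lemma 3.3** *Let $\omega_2=\hat\omega_2$. Then $v$ is an eigenvector of $\Delta^T\Delta$ if and only if $\omega_1=\hat\omega_1$.*

**Proof:** The vector $w:=(1,-s)^T$ spans $v^\perp$, so the condition is $\Delta v\perp\Delta w$. With $\alpha:=1-(1+t)\omega_1$ we have $\Delta w=\big(\alpha,\ s(\omega_2\alpha+\omega_2-1)\big)^T$. Hence

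$$
(\Delta v)^T\Delta w=s\left[(1+\omega_2\beta)\alpha+(\omega_2-1)\beta\right]. \tag{3.4}
$$

For $t\le\frac13$ this vanishes exactly when $\alpha=0$. For $t>\frac13$ it vanishes exactly when

$$
\alpha=-\frac{(1+t)(3t-1)}{(3-t)^2+4(3t-1)}=\frac{1-3t}{5+t}.
$$

In either case the corresponding value of $\omega_1=(1-\alpha)/(1+t)$ is $\hat\omega_1$. □

**Proof of Theorem 3.1:** From (3.1),

$$
0<1-\hat\omega_1<\hat\omega_2-1\le\hat\delta. \tag{3.5}
$$

The last inequality is an equality for $t\ge\frac13$. For $t\le\frac13$ it amounts to $t(1+t)\le(1-t)^2$, that is, to $3t\le1$.

At $(\hat\omega_1,\hat\omega_2)$, Lemma 3.3 and (3.3) show that $\hat\delta$ is a singular value of $\Delta$. It is the larger one, since $|\det\Delta|=(1-\hat\omega_1)(\hat\omega_2-1)<\hat\delta^2$. By (1.5) and (3.5), both $\delta$ and $\|\mathcal L_{\omega_1,\omega_2}\|_2$ equal $\hat\delta$ at this pair.

Conversely, suppose that $\delta(\omega_1,\omega_2)\le\hat\delta$. Lemma 3.2 gives $\omega_2=\hat\omega_2$. Then $\|\Delta v\|_2=\hat\delta\|v\|_2\ge\|\Delta\|_2\|v\|_2$, so $v$ maximizes the Rayleigh quotient of $\Delta^T\Delta$ and is an eigenvector. Lemma 3.3 gives $\omega_1=\hat\omega_1$.

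If $t\le\frac13$ or $\operatorname{rank}M<q$, then by Lemma 1.1 the hypotheses of Lemma 3.2 already follow from $\|\mathcal L_{\omega_1,\omega_2}\|_2\le\hat\delta$, and the same argument applies. □

**Remark:** The condition in the last sentence of Theorem 3.1 is also necessary: if $t>\frac13$ and $\operatorname{rank}M=q$, the ordinary norm can be made smaller than $\hat\delta$. In this case the result of [2] must therefore be read as one about the virtual norm, as its formula (3.5) indicates.

To see this, note that now $p\ge q$, every $s_i$ is positive, and the only possible extra block is $(1-\omega_1)I_{p-q}$. (In [2, (1.9)] this block is printed with $\omega_2$, which does not affect the virtual norm.) At $(\hat\omega_1,\hat\omega_2)$, both $|1-\omega_1|$ and the smaller singular value of $\Delta$ are less than $\hat\delta$. So is every $\|\Delta(s_i)\|_2$ with $0<s_i<s$, because $T(\tau)$ is strictly convex. Increase $\omega_2$ slightly, and adjust $\omega_1$ continuously so that (3.4) remains zero, which is possible since $1+\omega_2\beta>0$. The quantities just listed stay below $\hat\delta$. The remaining singular value, $\sqrt{(t+\beta^2)/(1+t)}$, drops below $\hat\delta$ because $\beta>0$ decreases.

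## 4 Concluding Remarks

Apart from the reduction in Section 1, the only step that we share with [2] is the use of the sign of $dT/d\omega$ to compare $\hat\omega$ with $\omega^*$.

For the SOR operator, Section 2 replaces Lemmas 2.5–2.10 of [2]. There the uniqueness of $\hat\omega$ is obtained by proving that $f$ is increasing, which takes five cases and the sign of a polynomial of degree eleven in $t$. Here it is read off from the signs of two coefficients of a quadratic.

For the MSOR operator, Section 3 replaces Lemmas 3.4–3.11 of [2]. There the parameter square is divided into two regions, the stationary points are found from a resultant and located relative to these regions, and the lines $\omega_1=1$ and $\omega_2=1$ are treated separately. Here (3.2) gives a lower bound that does not involve $\omega_1$. It fixes $\omega_2$, and one linear equation then fixes $\omega_1$.

Like the theorems of [2], our results concern only the case $k=1$ of the question of Golub and de Pillis.
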